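# Rate Optimal Inverse Density Weighting for Every Distribution of an Independent Special Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies inverse density weighted expectations when the regressor has an arbitrary unknown distribution, in any dimension. The regression function is assumed to be a mixture of indicators of sets from a known Vapnik–Chervonenkis (VC) class, as in models with an independent special regressor. An unknown envelope bounds the tails of the mixture and the conditional second moment. We characterize the minimax error for every regressor distribution, envelope, sample size and confidence level of at least 7/8. One estimator, which uses only the class and the confidence level, attains this error up to a factor depending on the VC dimension. For classes such as intervals and boxes, a single integral determines whether the rate is root n. When it is, and the envelope is continuous, the estimator has the usual efficient variance. For a scalar regressor we give a simple ordered data version and a finite sample lower confidence bound for mean willingness to pay.

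JEL codes: C14, C21, C25

Keywords: Special Regressor, Irregular Identification, Trimming, Adaptive Estimation, Binary Choice.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be a random sample with $x\in\mathbb R^d$, and let $g(x)=E[y|x]$. The parameter of interest is

$$\theta=\int g(x)\,dx, \tag{1}$$

which equals $E[y/f(x)]$ when $x$ has a positive density $f$. Lewbel and Schennach (2007) showed that for scalar $x$, a sum of outcomes times spacings estimates $\theta$ at rate root n without smoothing. They assume that $f$ is Hölder continuous and bounded away from zero on a finite interval. They note that relaxing the support restriction may require data dependent trimming.

This restriction matters in their main applications. Special regressor methods (Lewbel, 2000) need the support of $x$ to cover that of a latent variable. If the latent variable is unbounded, $f$ cannot be bounded away from zero. Khan and Tamer (2010) showed that the efficiency bound may then be infinite, and that the rate of a trimmed estimator and the right amount of trimming depend on the tails of both variables. In surveys, $x$ often has no density at all.

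We determine how accurately $\theta$ can be estimated with no assumption on the distribution of $x$. The structure used instead is shared by all three examples of Lewbel and Schennach. In each of them

$$y=r\,I(x\in K), \tag{2}$$

where the scalar $r$ and the latent set $K$ are jointly independent of $x$, and $K$ is an interval. Thus $\theta=E[r\operatorname{vol}(K)]$. We let $K$ range over a VC class in any dimension.

The minimax error turns out to be, up to a constant, the error bound of the best average $n^{-1}\sum h(x_i)y_i$ available to someone who knows the distribution of $x$ and the tails of $K$. Our estimator knows neither, and loses only a constant factor. This includes regular, irregular and partially identified cases. The logarithmic loss that often accompanies adaptive estimation of a linear functional (Lepskii, 1990; Cai and Low, 2005) does not occur.

To see why, suppose that $K$ were known to lie in a ball of radius $t$. One would choose weights that reproduce the volumes of such sets and have a small sum of squares. A doubling argument shows that, for a given tradeoff between these two goals, one vector of weights is within a factor of four of the best for all $t$ at once. The unknown tail function therefore matters only through the tradeoff, which is a single number. That number can be chosen from the data at constant cost.

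Several earlier results are close. For a known regressor distribution and a known convex model, minimax rates are characterized by Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Our lower bound uses their duality method. Armstrong and Kolesár (2021) and Hirshberg and Wager (2021) choose weights by minimizing worst case error over a given function class, and Mou *et al.* (2023) obtain optimal rates without overlap for a given reproducing kernel class. The addition here is optimality for all tail envelopes simultaneously.

Among results for more specific settings, Ma and Wang (2020) treat trimming under regularly varying tails. Huang and Wellner (1995) prove efficiency of the nonparametric maximum likelihood mean for current status data under bounded support and smoothness conditions. Holzmann and Meister (2024) extend the ordered data approach to multivariate $x$, with a density bounded below and a regression function of smoothness $d/2$.

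The doubling device comes from online algorithms (see Chrobak and Kenyon-Mathieu, 2006). Truncating summands to obtain exponential bounds follows Catoni (2012), and the final selection step is Lepskii's (1990). The Appendix contains all proofs.

## 2 Error Bounds and Asymptotics

### 2.1 Main results

Let $\mathcal X$ be $\mathbb R^d\setminus\{0\}$ or $(0,\infty)^d$. The integral (1) is over $\mathcal X$, and observations outside $\mathcal X$ receive no weight. Fix a norm, and write $X_t=\{x\in\mathcal X:|x|\le t\}$ and $|K|=\sup_{x\in K}|x|$.

**Condition 1** *The pairs $(x_i,y_i)$ are i.i.d., and $x$ has an arbitrary distribution $G$ on $\mathbb R^d$.*

**Condition 2** *$\mathcal K$ is a known VC class of bounded Borel subsets of $\mathcal X$. It contains $X_t$ and $K\cap X_t$ for all $t\ge0$ and $K\in\mathcal K$.*

Call $S:(0,\infty)\to[0,1]$ an *envelope* if it is nonincreasing and left continuous, with $0<\int_{\mathcal X}S(|x|)dx<\infty$. Let $F$ be the measure with $F[t,\infty)=S(t)$.

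**Condition 3** *For some envelope $S$ and some signed measure $\mu$ on $\mathcal K$, for all $x\in\mathcal X$ and $t>0$,*

$$g(x)=\int I(x\in K)\,\mu(dK),\qquad |\mu|\{K:|K|\ge t\}\le S(t),\qquad E[y^2|x]\le S(|x|).$$

Model (2) satisfies Condition 3 with $S(t)=E[\max(|r|,r^2)I(|K|\ge t)]$ whenever this is an envelope. The requirement $S\le1$ restricts the units of $y$. Neither $g$ nor $G$ need be continuous. If $G$ has gaps, $\theta$ need not be identified, and the bounds below include the resulting ambiguity. We make the usual measurability assumptions on $\mathcal K$, which hold for intervals and boxes.

Fix an error probability $\alpha\in(0,1/8]$ and put $\tau=\ln(1/\alpha)$. For a weighting function $h$, define

$$V_h=\int_{\mathcal X} h^2(x)S(|x|)\,dG,\qquad b_h(t)=\sup_{K\in\mathcal K,\,K\subset X_t}\Big|\int_Kh\,dG-\operatorname{vol}(K)\Big|,\qquad B_h=\int b_h\,dF .$$

The average $n^{-1}\sum h(x_i)y_i$ has variance at most $V_h/n$ and bias at most $B_h$. The benchmark is

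$$R_n=R_n(S,G)=\inf_{h:\,V_h<\infty}\big\{(\tau V_h/n)^{1/2}+B_h\big\}. \tag{3}$$

The infimum covers every way of trimming or smoothing the true $1/f$.

To define the estimator, let $\mathcal D_t=\{K\setminus X_s:K\in\mathcal K,\ K\subset X_t,\ s\ge0\}$. For weights $w=(w_i)$ and $\lambda>0$, put

$$\Delta_w(t)=\sup_{D\in\mathcal D_t}\Big|\sum_{x_i\in D}w_i-\operatorname{vol}(D)\Big|,\qquad c_w(t)=\Delta_w(t)+\frac1\lambda\sum_{x_i\in X_t}w_i^2,\qquad \phi_\lambda(t)=\min_wc_w(t).$$

Let $w(\lambda)$ solve the strictly convex program

$$\min_w\ \frac1n\sum_{x_i\in\mathcal X}\frac{c_w(|x_i|)}{\phi_\lambda(|x_i|)}\quad\text{subject to}\quad c_w(t)\le5\phi_\lambda(t)\ \text{ for all }t>0. \tag{4}$$

Lemma 6 shows that the program is always feasible. The constraint alone gives the optimal rate; the objective is needed only for efficiency.

Write $[z]_\lambda$ for $z$ truncated to $[-\lambda,\lambda]$. With $\lambda$ and $\lambda'$ ranging over $\{2^j:j\in\mathbb Z\}$, set

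$$T_\lambda=\sum_i[w_i(\lambda)y_i]_\lambda,\qquad \mathcal I_\lambda=\bigcap_{\lambda'\ge\lambda}\big[T_{\lambda'}-3\tau\lambda',\ T_{\lambda'}+3\tau\lambda'\big]. \tag{5}$$

The intervals $\mathcal I_\lambda$ are nested. Let $\hat\theta$ be the midpoint of the intersection of those that are nonempty, or zero if all are empty.

**Theorem 1** *Under Conditions 1 through 3, for every $n$,*

$$P\big[\,|\hat\theta-\theta|\le C\,R_n(S,G)\,\big]\ge1-\alpha,$$

*where $C$ depends only on the VC dimension of $\mathcal K$.*

**Theorem 2** *Let Condition 2 hold. For every $G$, envelope $S$ and $n$, there are random sets $K_0,K_1\in\mathcal K$, independent of $x$, with $S(t)/4\le P[|K_j|\ge t]\le S(t)/2$ for all $t>0$, and with the following property. Every estimator $T$, including one that depends on $G$ and $S$, satisfies*

$$P\big[\,|T-\theta|\ge R_n(S,G)/128\,\big]>\alpha$$

*in at least one of the two models $y=I(x\in K_j)$.*

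Thus $R_n$ is the minimax error under Condition 3, up to a constant, and knowing $G$ or $S$ never improves the rate. Since $\hat\theta$ does not depend on $S$, it is also minimax up to a constant over any union of these models.

The next result identifies the regular case. Let $f$ be the density of the absolutely continuous part of $G$, and set $0/0=0$.

**Condition 4** *$\mathcal K$ contains a family that is closed under finite intersections and generates the Borel sets of $\mathcal X$.*

**Theorem 3** *Let Conditions 1 through 4 hold, with $\alpha$ fixed. Then $R_n=O(n^{-1/2})$ if and only if*

$$\int_{\mathcal X}\frac{S(|x|)}{f(x)}\,dx<\infty. \tag{6}$$

*If (6) holds and $S$ is continuous, then $n^{1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,\sigma^2)$, where $\sigma^2=\int_{\mathcal X}\operatorname{Var}[y|x]/f(x)\,dx$.*

This is the efficient variance in Lewbel and Schennach (2007). Here it is reached in any dimension, with no smoothness of $f$ or $g$.

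### 2.2 Ordered data versions

In this section $\mathcal X=(0,\infty)$, and $\mathcal K$ consists of the intervals $(0,s)$ and $(0,s]$. Condition 3 then holds if $g$ vanishes at infinity and $S(t)$ bounds both $E[y^2|x=t]$ and the variation of $g$ on $[t,\infty)$.

#### 2.2.1 Arbitrary designs

Program (4) can be replaced by one pass through the sorted data. Cut the half line, from left to right, into bins that are open on the left and closed on the right. Let $N$ denote the number of observations in a bin.

Stage $j$ consists of consecutive bins of width $2^j$. It ends with the first bin at which the running sum of $2^j/N$ over the stage exceeds $\lambda$, where $1/0=\infty$. Stage $j+1$ then begins. To start, for all $j$ with $2^{j+1}$ below the smallest positive $x_i$, stage $j$ is the single empty bin $(2^j,2^{j+1}]$.

Give weight zero to the first and last bins of each stage. In the other bins of stage $j$, put

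$$w_i(\lambda)=2^j/N. \tag{7}$$

If $|y|\le1$, then $T_\lambda$ is just the sum of width times average outcome over the retained bins.

**Theorem 4** *Theorem 1 holds for the weights (7), with an absolute constant $C$. Suppose also that $0\le y\le1$ and that $g$ is nonincreasing, and let $\hat\theta_L=\sup_\lambda(T_\lambda-8\tau\lambda)$. Then for every $n$ and $G$,*

$$P[\hat\theta_L\le\theta]\ge1-\alpha\qquad\text{and}\qquad P[\theta-\hat\theta_L\le CR_n(S,G)]\ge1-\alpha .$$

In the second part, $S$ can be taken to be the left continuous version of $g$ itself. The confidence bound therefore needs no tail assumption beyond $\theta<\infty$.

#### 2.2.2 Monotone densities

Let $x_{[1]}\le x_{[2]}\le\cdots$ be the ordered positive regressors, with concomitants $y_{[i]}$ and $x_{[0]}=0$. The Lewbel–Schennach estimator, with spacings taken toward the origin, is

$$\tilde\theta=\sum_iy_{[i]}\big(x_{[i]}-x_{[i-1]}\big).$$

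**Theorem 5** *Let Conditions 1 and 3 hold, and let $G$ have a nonincreasing density $f$ on $(0,\infty)$. Then $R_n\le\bar R_n\le4R_n$, where*

$$\bar R_n=\inf_{\lambda>0}\Big\{\tau\lambda+\int_0^\infty S(x)\min\Big(1,\frac1{n\lambda f(x)}\Big)dx\Big\}. \tag{8}$$

*If also $E[\,|y|\mid x]\le S(x)$, then $E|\tilde\theta-\theta|\le8R_n$.*

Under these conditions and for fixed $\alpha$, the untrimmed ordered data estimator is rate optimal however thin the tail of $f$ is. This fails for general designs. If $x$ is uniform on $\{1/m,2/m,\dots,1\}$ with $m\approx n^{1/2}$, and $S$ is the indicator of $(0,1]$, then $h=1$ gives $R_n=O(n^{-1/2})$. But $\tilde\theta$ uses only $m$ outcomes, so its error can be of order $n^{-1/4}$.

## 3 Examples

### 3.1 Willingness to Pay

A respondent with valuation $u\ge0$ is offered an independent bid $x$, and $y=I(u>x)$ is recorded. Then $\theta=E[u]$, and we may take $S(t)=P[u\ge t]$. Theorems 1, 2 and 4 apply to every nonzero valuation with finite mean and every bid distribution. Replacing $x$ by $x^p$ gives $E[u^p]$.

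Evaluating (8) gives the minimax rates in Table 1, for fixed $\alpha$. The first block covers logistic $u$ and $x$, the second covers normal $u$ and $x$, and the third covers logistic $u$ with normal $x$.

TABLE 1: MINIMAX RATES

| Order of $S(x)$ | Order of $f(x)$ | Case | Order of $R_n$ |
|---|---|---|---|
| $e^{-x}$ | $e^{-\kappa x}$ | $\kappa<1$ | $n^{-1/2}$ |
| | | $\kappa=1$ | $(\ln n/n)^{1/2}$ |
| | | $\kappa>1$ | $n^{-1/(1+\kappa)}$ |
| $e^{-x^2/2}/(1+x)$ | $e^{-\kappa x^2/2}$ | $\kappa<1$ | $n^{-1/2}$ |
| | | $\kappa=1$ | $(\ln\ln n/n)^{1/2}$ |
| | | $\kappa>1$ | $(n(\ln n)^\kappa)^{-1/(1+\kappa)}$ |
| $e^{-x}$ | $e^{-x^2/2}$ | | $\exp(-\sqrt{2\ln n})$ |
| $(1+x)^{-p}$ | $(1+x)^{-1-q}$ | $1<p<q+2$ | $n^{-(p-1)/(p+q)}$ |

### 3.2 Binary Choice With Endogenous Regressors

Suppose the choice is $Y=I(x+z'\beta+e\ge0)$, that $r$ is an instrument with $E[re]=0$, and that $x$ is independent of $(z,r,e)$. Put $u=-(z'\beta+e)$ and $y=r[Y-I(x>0)]$. This has the form (2), with multiplier $\pm r$ and with $K$ the interval between $0$ and $u$. Hence $\theta=E[rz']\beta$, as in Lewbel (2000).

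Theorem 1 applies to each instrument for which Condition 3 holds. Under the usual rank and moment conditions, two stage least squares then estimates $\beta$ at the slowest of the resulting rates. With only an intercept, the model reduces to Section 3.1 on each half line, so Table 1 also limits the rates attainable in this model.

### 3.3 Two Sided Selection

Let $y=y^*I(0\le u+x\le a)$ with $0<a<\infty$ and $(y^*,u)$ independent of $x$. This is (2) with $K=[-u,a-u]$, so $\theta=aE[y^*]$. Replacing $y^*$ by one gives $a$, and Theorem 1 bounds the error in both terms of the ratio. Theorem 2 does not cover this submodel, in which all the intervals have the same length.

### 3.4 Several Special Regressors

Suppose bids $x^1,\dots,x^d$ are offered for $d$ goods, independently of the positive valuations $u^1,\dots,u^d$. Let $y$ indicate that $u^k\ge x^k$ for every $k$. Then $\theta=E[u^1\cdots u^d]$. The boxes $\prod_k(0,u^k]$ satisfy Conditions 2 and 4 in the maximum norm. Cross moments of valuations can therefore be estimated at rate root n whenever (6) holds, for any $d$.

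## 4 Conclusion

For the models considered here, no restriction on the regressor distribution is needed for optimal estimation of an inverse density weighted expectation. Equation (3) gives the attainable accuracy, and it is reached without a bandwidth or trimming sequence.

The results have limits. The constants have not been optimized, no simulations are reported, and no fast algorithm is claimed for (4). Condition 3 neither contains nor is contained in the Hölder condition of Lewbel and Schennach. Finally, the special regressor must be independent of the latent variables. Weighting by an unknown conditional density given continuous covariates is not covered.

## Appendix A

Two standard facts are used repeatedly.

The first is Bennett's inequality (Boucheron *et al.*, 2013, Theorem 2.9). If $\xi_i\le\lambda$ are independent and $\sum E\xi_i^2\le v$, then for $s>0$,

$$\ln E\exp\Big(\frac s\lambda\sum(\xi_i-E\xi_i)\Big)\le\frac v{\lambda^2}(e^s-1-s). \tag{9}$$

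Consequently $P[\sum(\xi_i-E\xi_i)>z]\le(ev/(\lambda z))^{z/\lambda}$ for $z>0$.

Second, a VC class has polynomial $L^2(Q)$ covering numbers, uniformly over probability measures $Q$. By chaining, for independent random signs $\epsilon_i$ and fixed $v_i$ and $x_i$,

$$E\sup_{K\in\mathcal K}\Big|\sum_i\epsilon_iv_iI(x_i\in K)\Big|\le C\Big(\sum_iv_i^2\Big)^{1/2}, \tag{10}$$

where $C$ depends only on the VC dimension (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8).

Note that $\phi_\lambda(t)$ is nondecreasing in $t$ and nonincreasing in $\lambda$. Also $0<\phi_\lambda(t)\le\operatorname{vol}(X_t)$, since $X_t\in\mathcal D_t$ and $w=0$ is allowed.

Finally, $0<R_n<\infty$. Finiteness follows from $h=0$. For positivity, fix $t$ with $S(t)>0$ and put $z=\int_{X_t}h\,dG$. Then $V_h\ge S(t)z^2$ and $B_h\ge S(t)|z-\operatorname{vol}(X_t)|$.

**Lemma 6** *For every sample and every $\lambda$, there are weights $w$ with $c_w(t)\le4\phi_\lambda(t)$ for all $t>0$.*

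**Proof.** For $j\in\mathbb Z$, let $J_j=\{t>0:\phi_\lambda(t)\le2^j\}$. This is an interval starting at zero. The sets

$$\{v:\ c_v(t)\le2^j,\ \max_iv_i^2\le\lambda2^j\},\qquad t\in J_j,$$

are nonempty, compact and nested. Let $v^j$ belong to all of them. On the shell $\Sigma_j=\{x\in\mathcal X:|x|\in J_j\setminus J_{j-1}\}$, put $w_i=v_i^j$.

Take $t\in J_j\setminus J_{j-1}$ and $D\in\mathcal D_t$. For $l\le j$, the indicator of $D\cap\Sigma_l$ is a pointwise limit of indicators of subsets of $D$ belonging to $\bigcup_{s\in J_l}\mathcal D_s$. Hence

$$\Big|\sum_{x_i\in D\cap\Sigma_l}w_i-\operatorname{vol}(D\cap\Sigma_l)\Big|+\frac1\lambda\sum_{x_i\in\Sigma_l}w_i^2\le2^l .$$

These shells cover $X_t$. Summing over $l\le j$ gives $c_w(t)\le2^{j+1}<4\phi_\lambda(t)$. ■

**Lemma 7** *Let $V_h<\infty$, $S(t)>0$ and $q(t)=n^{-1}\int_{X_t}h^2dG$. There is $C_0\ge1$, depending only on the VC dimension, such that for all $\lambda>0$,*

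$$E\exp\Big(\frac{\phi_\lambda(t)-2b_h(t)}{8\lambda}-\frac{3q(t)}{\lambda^2}\Big)\le C_0 .$$

**Proof.** Put $v_i=[h(x_i)/n]_\lambda\, I(x_i\in X_t)$ and $U=\sum v_i^2/\lambda^2$, and let

$$Z=\sup_{K\in\mathcal K}\Big|\sum_i\big(v_iI(x_i\in K)-E[v_iI(x_i\in K)]\big)\Big|.$$

Since $(|z|-\lambda)_+\le z^2/(4\lambda)$, truncation changes each expected sum by at most $q(t)/(4\lambda)$. Each member of $\mathcal D_t$ is a difference of two nested members of $\mathcal K$ contained in $X_t$. Therefore

$$\phi_\lambda(t)\le c_v(t)\le2b_h(t)+q(t)/(2\lambda)+2Z+\lambda U. \tag{11}$$

Because $e^z\le1+2z$ on $[0,1]$, we have $Ee^U\le\exp(2q(t)/\lambda^2)$.

Let $Z^\circ$ be the supremum in (10). Symmetrization gives $Ee^{Z/(2\lambda)}\le Ee^{Z^\circ/\lambda}$. Given the regressors, changing $\epsilon_i$ changes $Z^\circ$ by at most $2|v_i|$. The bounded differences inequality and (10) thus yield

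$$E[e^{Z^\circ/\lambda}\mid x_1,\dots,x_n]\le\exp(CU^{1/2}+U/2)\le C_0e^U .$$

By the Cauchy–Schwarz inequality, $E\exp((2Z+\lambda U)/(8\lambda))\le C_0\exp(2q(t)/\lambda^2)$. Combining this with (11) proves the lemma. ■

**Lemma 8** *Suppose the weights $w=w(\lambda)$ depend only on the regressors and satisfy $c_w\le\kappa\phi_\lambda$. Put $A_\lambda=\kappa\int\phi_\lambda dF$. Then, conditionally on the regressors,*

$$P\big[\,|T_\lambda-\theta|>A_\lambda+2\tau\lambda\,\big]\le2\Big(\frac{eA_\lambda}{2\tau\lambda}\Big)^{2\tau}.$$

**Proof.** As $\Delta_w$ is nondecreasing, Condition 3 gives

$$\Big|\sum_iw_ig(x_i)-\theta\Big|\le\int\Delta_w(|K|)\,|\mu|(dK)\le\int\Delta_w\,dF, \tag{12}$$

$$\sum_iw_i^2E[y_i^2|x_i]\le\sum_iw_i^2S(|x_i|)=\int\sum_{x_i\in X_t}w_i^2\,dF(t). \tag{13}$$

Truncation changes the conditional mean by at most $1/\lambda$ times (13). So the conditional bias of $T_\lambda$ is at most $\int c_w\,dF\le A_\lambda$. Also (13) is at most $\lambda A_\lambda$. Apply Bennett's inequality to $T_\lambda$ and $-T_\lambda$ with $z=2\tau\lambda$. ■

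**Proof. (of Theorem 1)** Choose $h$ with $(\tau V_h/n)^{1/2}+B_h\le2R_n$, and put $\lambda_0=2R_n/\tau$. The measure $F$ has mass at most one, $S(t)>0$ for $F$-almost every $t$, and $\int q\,dF=V_h/n$. Lemma 7 and Jensen's inequality give

$$E\exp\Big(\frac{\int\phi_{\lambda_0}dF-2B_h}{8\lambda_0}-\frac{3V_h}{n\lambda_0^2}\Big)\le C_0 .$$

Hence, with probability at least $1-\alpha/2$,

$$\int\phi_{\lambda_0}dF\le2B_h+\frac{24V_h}{n\lambda_0}+8\lambda_0\big(\tau+\ln(2C_0)\big)\le C_1R_n,$$

where $C_1\ge1$ depends only on $C_0$. On this event, $A_\lambda\le\kappa C_1R_n$ for every $\lambda\ge\lambda_0$, with $\kappa=5$.

Let $\lambda_1$ be the smallest power of two with $\tau\lambda_1\ge4\kappa C_1R_n$. By Lemma 8, the conditional probability that $|T_\lambda-\theta|>3\tau\lambda$ for some $\lambda=2^l\lambda_1$, $l\ge0$, is at most

$$2\sum_{l\ge0}\big(2^{-l}e/8\big)^{2\tau}\le3\alpha^2\le\alpha/2 .$$

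So with probability at least $1-\alpha$ we have $\theta\in\mathcal I_{\lambda_1}$. This interval is then nonempty and so contains $\hat\theta$. It follows that $|\hat\theta-\theta|\le6\tau\lambda_1\le48\kappa C_1R_n$. ■

**Proof. (of Theorem 2)** Write $S$ also for the function $S(|x|)$. Let $\mathcal G$ be the convex set of finite sums $\sum_km_kI(x\in K_k)$ with $m_k\ge0$, $K_k\in\mathcal K$, and $\sum_{|K_k|\ge t}m_k\le S(t)$ for all $t>0$. Its members lie between $0$ and $S$. For $h\in L^2(S\,dG)$,

$$\sup_{\delta\in\mathcal G-\mathcal G}\Big\{\int\delta\,dx-\int\delta h\,dG\Big\}\ge B_h. \tag{14}$$

To see this, approximate $B_h$ from below by finite sums $\sum_kb_h(t_k)F[t_k,t_{k+1})$, which is possible because $b_h$ is monotone. Choose $K_k\subset X_{t_k}$ nearly attaining $b_h(t_k)$, and give it mass $F[t_k,t_{k+1})$ with the appropriate sign.

Let $\lambda=R_n/(2\tau)$ and

$$\Phi(h,\delta)=\int\delta\,dx-\int\delta h\,dG+\frac{V_h}{n\lambda}.$$

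This function is affine in $\delta$, and convex and weakly lower semicontinuous in $h$. For each $\delta$ it is minimized at $h=n\lambda\delta/(2S)$, which lies in a fixed, weakly compact ball of $L^2(S\,dG)$. The minimax theorem (Sion, 1958), applied on that ball, and (14) give

$$\sup_\delta\Big\{\int\delta\,dx-\frac{n\lambda}4\int\frac{\delta^2}S\,dG\Big\}\ge\inf_h\Big\{B_h+\frac{V_h}{n\lambda}\Big\}\ge R_n-\tau\lambda=\frac{R_n}2 .$$

So there is $\delta=\gamma-\gamma'$, with $\gamma,\gamma'\in\mathcal G$, such that $L=\int\delta\,dx\ge R_n/16$ and $n\int\delta^2S^{-1}dG\le4L/\lambda$. Put $\rho=R_n/(16L)\le1$ and

$$g_0=\frac{S+\gamma'}4,\qquad g_1=\frac{S+(1-\rho)\gamma'+\rho\gamma}4 .$$

Since $S(|x|)=\int I(x\in X_t)dF(t)$, each $g_j(x)$ equals $P[x\in K_j]$ for a random set with the stated tails. Any remaining probability is placed on the empty set.

The two values of $\theta$ differ by $\rho L/4=R_n/64$. Because $g_0(1-g_0)\ge S/8$, the Kullback–Leibler divergence between the two samples is at most

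$$n\int\frac{(g_1-g_0)^2}{g_0(1-g_0)}\,dG\le\frac{2\rho^2L}\lambda\le\frac\tau4 .$$

Any test between two laws with divergence at most $\tau/4$ has an error probability of at least $e^{-\tau/4}/4$ (Tsybakov, 2009, Theorem 2.2). This exceeds $\alpha$ when $\alpha\le1/8$. Applying it to the test that selects the value of $\theta$ closest to $T$ proves the theorem. ■

**Proof. (of Theorem 3)** Suppose $R_n=O(n^{-1/2})$. Then there are $h_n$ with $V_{h_n}$ bounded and $B_{h_n}\to0$. Let $h$ be a weak limit point in $L^2(S\,dG)$. When $S(t)>0$ we have $b_{h_n}(t)\le B_{h_n}/S(t)$, so $b_h(t)=0$. By Condition 4, $h\,dG$ equals Lebesgue measure on $\{S>0\}$. Thus $hf=1$ almost everywhere there, and the integral in (6) is at most $V_h<\infty$.

From now on assume (6). Let $h=1/f$ on $\{S>0\}$, outside a Lebesgue null set carrying the singular part of $G$, and let $h=0$ elsewhere. Then $B_h=0$ and $V_h<\infty$, so $R_n=O(n^{-1/2})$.

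It remains to prove normality. Let $t_0=\sup\{t:S(t)>0\}$ and $H(t)=\int_{X_t}h^2dG$. The function $H$ is positive and continuous on $(0,t_0)$, with $H(0+)=0$ and $\int H\,dF=V_h$. Write $h_i=h(x_i)$ and

$$m_w(t)=\Delta_w(t)+\frac1\lambda\sum_{x_i\in X_t}(w_i-h_i/n)^2 .$$

In steps (i) through (iv), $\lambda$ is any sequence of exact order $n^{-1/2}$, and $\bar t<t_0$ is fixed.

(i) *Some weights $v$ have $m_v(\bar t)=o_p(\lambda)$.* Take a finite partition of $X_{\bar t}$ into cells $A$ of positive volume. Let $\bar I_D$ be the cellwise Lebesgue average of the indicator $I_D$, and let $P_n$ denote a sample average. For $x_i\in A$, put $v_i=k_Ah_i/n$ with $k_A=\operatorname{vol}(A)/P_n(hI_A)=1+O_p(n^{-1/2})$. Uniformly over the VC class $\mathcal D_{\bar t}$,

$$\sum_{x_i\in D}v_i-\operatorname{vol}(D)=\sum_Ak_AP_n[hI_A(I_D-\bar I_D)]=P_n[h(I_D-\bar I_D)]+O_p(n^{-1}),$$

because each averaged function has mean zero.

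Since $\mathcal D_{\bar t}$ is totally bounded in $L^2(dx)$ and $\int_{X_{\bar t}}h\,dx<\infty$, suitable partitions make the variances $\int h(I_D-\bar I_D)^2dx$ uniformly small. The functions $h(I_D-\bar I_D)$ have the square integrable envelope $hI_{X_{\bar t}}$. Their uniform covering numbers have a polynomial bound that does not depend on the partition. Indeed, by Jensen's inequality, $\|\bar I_D-\bar I_{D'}\|_{L^2(Q)}\le\|I_D-I_{D'}\|_{L^2(\bar Q)}$, where $\bar Q$ spreads $Q$ uniformly within cells.

For classes with these properties, the empirical process tends to zero uniformly when the variances do (van der Vaart and Wellner, 1996, Section 2.11.3). Refining the partition sufficiently slowly with $n$ proves the claim.

(ii) *Expansion of the cost.* Fix $M$. Uniformly over $t\le\bar t$ and over weights with $c_w(t)\le M\lambda$,

$$\sum_{x_i\in X_t}w_ih_i=H(t)+o_p(1).$$

To verify this, use Condition 4 to approximate $h$ in $L^2(G)$ on $X_{\bar t}$ by a finite combination $\psi$ of indicators from $\mathcal K$. Then $\sum_{x_i\in X_t}w_i\psi(x_i)=\int_{X_t}\psi h\,dG+O(\lambda)$. The approximation error is controlled by the Cauchy–Schwarz inequality, since $n\sum_{x_i\in X_t}w_i^2=O(1)$.

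Also $n^{-1}\sum_{x_i\in X_t}h_i^2\to H(t)$ uniformly. Expanding the square in $m_w$, and then using (i), gives with the same uniformity

$$c_w(t)=\frac{H(t)}{n\lambda}+m_w(t)+o_p(\lambda),\qquad\phi_\lambda(t)=\frac{H(t)}{n\lambda}+o_p(\lambda). \tag{15}$$

(iii) *The solution $w$ of (4) has $m_w(t)=o_p(\lambda)$ for each $t<t_0$.* Let $\eta=\eta_n\to0$ so slowly that $m_v(\bar t)$ and the remainders in (15) are $o_p(\lambda H(\eta))$. They are then $o_p(\phi_\lambda(\eta))$, while $\phi_\lambda(\eta)=o_p(\lambda)$.

Let $w'$ equal $v$ on $X_{\bar t}\setminus X_\eta$ and $w$ elsewhere. Then $c_{w'}=c_w$ on $(0,\eta]$. Splitting each set at the radii $\eta$ and $\bar t$, and using (15), gives

$$c_{w'}(t)\le\phi_\lambda(t)+(4+o_p(1))\phi_\lambda(\eta)\quad\text{for }\eta<t\le\bar t,$$

$$c_{w'}(t)\le c_w(t)+(5+o_p(1))\phi_\lambda(\eta)\quad\text{for }t>\bar t.$$

The second line uses two facts: $D\setminus X_{\bar t}\in\mathcal D_t$ for $D\in\mathcal D_t$, and by (15) the sum of squares of $v$ on $X_{\bar t}$ is asymptotically no larger than that of $w$.

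It follows that $\sup_tc_{w'}(t)/\phi_\lambda(t)\le5+o_p(1)$. By convexity, mixing $w'$ with an $o_p(1)$ fraction of the weights of Lemma 6 makes it feasible and raises its objective by at most $o_p(1)$. Optimality of $w$ therefore implies

$$\frac1n\sum_{x_i\in X_{\bar t}}\Big(\frac{c_w(|x_i|)}{\phi_\lambda(|x_i|)}-1\Big)=o_p(1).$$

Every term is nonnegative. Fix $t<\bar t$. The shell $X_{\bar t}\setminus X_t$ has positive probability. On it, by (15), each term is at least $(m_w(t)-o_p(\lambda))/\phi_\lambda(\bar t)$. Since $\phi_\lambda(\bar t)=O_p(\lambda)$ and $\bar t<t_0$ is arbitrary, the claim follows.

(iv) *Linear expansion of $T_\lambda$.* Lemma 7 and Jensen's inequality give $E\phi_\lambda(t)\le C\lambda(1+H(t))$. Since

$$m_w(t)\le10\phi_\lambda(t)+\frac2{\lambda n^2}\sum_{x_i\in X_t}h_i^2,$$

the same kind of bound holds for $Em_w(t)$. The function $1+H$ is $F$-integrable, and continuity of $S$ means that $F$ is concentrated on $(0,t_0)$. With (iii), this yields $\int m_w\,dF=o_p(\lambda)$. Hence, using (12),

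$$\sum_iw_ig(x_i)-\theta=o_p(n^{-1/2}),\qquad\sum_i(w_i-h_i/n)^2S(|x_i|)=o_p(n^{-1}).$$

The second relation and $E[h^2y^2]<\infty$ imply $\max_i|w_iy_i|=o_p(\lambda)$. So with probability tending to one, no term is truncated. Chebyshev's inequality, conditional on the regressors, now gives

$$T_\lambda=\theta_n^*+o_p(n^{-1/2}),\qquad\theta^*_n=\theta+\frac1n\sum_ih_i\big(y_i-g(x_i)\big). \tag{16}$$

(v) *The selection step.* Fix $\varepsilon>0$ and $M\ge1$. Equation (16) holds simultaneously for the boundedly many powers of two with $\varepsilon\le n^{1/2}\lambda\le M$.

For larger $\lambda$, we have $A_\lambda\le5\int\phi_{n^{-1/2}}dF=O_p(n^{-1/2})$, and also $\theta_n^*-\theta=O_p(n^{-1/2})$. Summing the bound of Lemma 8 shows that $|T_\lambda-\theta_n^*|\le3\tau\lambda$ for all these $\lambda$, with a limiting probability that tends to one as $M\to\infty$.

Thus, with probability tending to one, $\theta_n^*\in\mathcal I_\lambda$ for the smallest power of two $\lambda\ge\varepsilon n^{-1/2}$. In that case $|\hat\theta-\theta_n^*|\le12\tau\varepsilon n^{-1/2}$. Since $\varepsilon$ is arbitrary, the central limit theorem for $\theta_n^*$ completes the proof. ■

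**Proof. (of Theorem 4)** Write $a_\lambda(t)=2^j$ when $t$ lies in stage $j$. The bins discarded before stage $j$ have total length between $2^j$ and $2\cdot2^j$. The first bin of stage $j$ is also discarded, and each retained bin has total weight equal to its width. Hence

$$a_\lambda(t)\le t-\sum_{0<x_i\le t}w_i\le4a_\lambda(t), \tag{17}$$

and the same holds with $x_i<t$. The squared weights in stage $l$ sum to at most $\lambda2^l$. Therefore

$$\sum_{0<x_i\le t}w_i^2\le2\lambda a_\lambda(t),\qquad c_w(t)\le6a_\lambda(t). \tag{18}$$

Now let $v$ be any weights, and put $a=a_\lambda(t)/2$. The preceding stage consists of disjoint bins of width $a$ in $(0,t]$ with $\sum a/N>\lambda$. If $\Delta_v(t)\le a/2$, each of these bins has $v$-weight at least $a/2$, so

$$\sum_{0<x_i\le t}v_i^2\ge\sum\frac{a^2}{4N}>\frac{\lambda a}4 .$$

Whether or not $\Delta_v(t)\le a/2$, we get $c_v(t)\ge a/4$. Consequently

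$$a_\lambda(t)\le8\phi_\lambda(t),\qquad c_w(t)\le48\phi_\lambda(t). \tag{19}$$

The proof of Theorem 1 now applies with $\kappa=48$. On the event used there, $\hat\theta_L\ge\theta-11\tau\lambda_1$, which gives the last assertion.

To prove coverage, condition on the regressors and take $S$ to be the left continuous version of $g$. The case $g=0$ is trivial. Put $r_\lambda=\lambda^{-1}\int a_\lambda dF$, which is finite because $a_\lambda(t)\le t$.

By (17) and monotonicity of $g$, the conditional mean of $T_\lambda$ is at most $\theta-\lambda r_\lambda$. Its summands lie in $[0,\lambda]$, and by (13) and (18) their second moments sum to at most $2\lambda^2r_\lambda$. So (9) gives

$$P[T_\lambda-8\tau\lambda>\theta]\le\exp\{-s(8\tau+r_\lambda)+2r_\lambda(e^s-1-s)\}.$$

If $r_\lambda\ge1$, take $s=1/2$ to obtain the bound $\alpha^4e^{-r_\lambda/5}$. If $r_\lambda<1$, take $s=1/2-\ln r_\lambda$ to obtain $28\alpha^4r_\lambda^{8\tau}$.

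By (18), (19) and monotonicity of $\phi_\lambda$ in $\lambda$, we have $r_{2^l\lambda}\le48\cdot2^{-l}r_\lambda$ for $l\ge0$. Each range $[2^k,2^{k+1})$ therefore contains $r_\lambda$ for at most seven values of $\lambda$. Summing over the ranges,

$$P[\hat\theta_L>\theta]\le7\alpha^4\Big(\sum_{k\ge0}e^{-2^k/5}+28\sum_{k\ge0}2^{-8\tau k}\Big)\le217\alpha^4\le\alpha .\qquad■$$

**Proof. (of Theorem 5)** Fix $\lambda$. Let $\psi=\min(1,1/(n\lambda f))$ and $t_\lambda=\sup\{x>0:n\lambda f(x)>1\}$, with $\sup\emptyset=0$. Write $J=\int S\psi\,dx=J_1+J_2$ for the parts below and above $t_\lambda$.

The choice $h=I(x<t_\lambda)/f$ has $V_h/n=\lambda J_1$ and $B_h=J_2$. Hence $R_n\le\tau\lambda+J$, and so $R_n\le\bar R_n$.

Conversely, take any $h$ with $V_h<\infty$. Integrating over level sets shows that $|\int\gamma h\,dG-\int\gamma\,dx|\le B_h$ for every nonincreasing $\gamma$ with $0\le\gamma\le S$. Both $S$ and $S(1-\psi)$ are of this type. Since $\psi f\le1/(n\lambda)$,

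$$J\le2B_h+\int hS\psi\,dG\le2B_h+\Big(\frac{V_hJ}{n\lambda}\Big)^{1/2}.$$

Thus $J\le4B_h+V_h/(n\lambda)$. Adding $\tau\lambda$ and minimizing over $\lambda$ and $h$ gives $\bar R_n\le4R_n$.

For the last claim, condition on $x_i=x$. The spacing to its left exceeds $s$ with probability at most $(1-sf(x))_+^{n-1}$. Its first two moments are therefore at most $1/(nf(x))$ and $2/(nf(x))^2$. The error of $\tilde\theta$ has three parts.

First, the terms with $x_i>t_\lambda$ have expected absolute sum at most $J_2$, and $\int_{t_\lambda}^\infty|g|\le J_2$.

Second, replacing $y_i$ by $g(x_i)$ in the remaining terms causes a mean zero error with variance at most $2\lambda J_1$.

Third, the resulting Riemann sum differs from $\int_0^{t_\lambda}g$ by at most $\int\ell(\min(|K|,t_\lambda))\,|\mu|(dK)$, almost surely. Here $\ell(s)$ is the distance from $s$ to the nearest $x_{[i]}\le s$. For $s\le t_\lambda$ we have $E\ell(s)\le\lambda$, and $|\mu|$ gives mass at most one to nonempty sets.

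Adding the three parts,

$$E|\tilde\theta-\theta|\le2J_2+(2\lambda J_1)^{1/2}+\lambda\le2(\lambda+J).$$

Minimizing over $\lambda$ gives $E|\tilde\theta-\theta|\le2\bar R_n\le8R_n$. ■
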